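\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{auxlemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{Sharp Bounds on Myopia in Bayesian Ranked Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian ranked-search model of \citet{ma}, a user stops once her best item beats her forecast of the next one by a reservation gap. The optimal gap has no known closed form. The myopic gap, a lower bound that is close to it in numerical examples, is used in its place. We determine how far apart the two can be. Whenever the myopic gap is positive, the optimal gap is less than $\sqrt2$ times as large, and no smaller constant works; otherwise the two are equal. As the inspection cost $c$ vanishes, we find the optimal gap to first order, and the critical growth rate of the page length beyond which myopia fails at that order. With unit item noise, the worst-case payoff loss from myopia is $(\gamma+o(1))/\sqrt{2\log(1/c)}$, where $\gamma\approx0.2025$, whereas a second closed-form rule loses only $O(\sqrt c\,\log^{3/4}(1/c))$. These worst cases use very long pages. A page with four items shows that the optimal gap, unlike the myopic one, can increase with depth.
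\end{abstract}

\section{Introduction}

Someone scanning a page of search results can ask herself two questions: whether the next item is worth opening, and whether the rest of the page is worth exploring. If she knows how good the page is, the answers agree. If she does not, they can differ. The next item may be unlikely to beat what she holds and still reveal that the page deserves a long search.

\citet{ma} models this situation with Gaussian relevance and an unknown page mean. The optimal policy there is a standout rule with depth-dependent gaps $\kappa_t^\star$. Asking only the first question gives a myopic rule with explicit gaps $\kappa_t\le\kappa_t^\star$. In four numerical configurations, Ma finds that the gaps differ by at most $2.6$ percent, that the depth distributions are within $0.003$ in total variation, and that $\kappa_t^\star$ decreases in $t$. On this evidence the myopic rule is used both to interpret the optimal policy and to generate the simulated search logs. This paper asks how much of that agreement can be turned into a theorem.

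Our first contribution is an upper bound that holds for all parameters of the model. A user is uncertain about the page mean and about each item's deviation from it. The myopic gap combines these two sources by adding their variances. When that gap is positive, we show that adding their standard deviations instead gives an upper bound on the optimal gap. It follows that $\kappa_t^\star<\sqrt2\,\kappa_t$.

Second, we show that this bound cannot be improved. We compute the optimal gap to first order as inspection becomes cheap, uniformly over page lengths and nonincreasing rank profiles. For a ranker of fixed reliability, myopia is correct to first order if and only if the growth exponent of the page length is at most an explicit critical value. When the page grows faster than every power of $1/c$, the optimal gap reaches our upper bound to first order. On such pages, looking a fixed number of steps ahead gives no first-order improvement over looking one step ahead.

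Third, we find the worst-case payoff loss from myopia as $c\downarrow0$, including its leading constant. It vanishes only like $1/\sqrt{\log(1/c)}$. In the examples that attain this rate, the myopic user collects a vanishing share of the surplus from search, and the two depth distributions become mutually singular. A closed-form rule can do much better: using our upper bound as the gap loses at most $\sqrt c$ times a logarithmic factor. Finally, we give a four-item page on which the optimal gap rises after the first inspection.

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:gap} proves the bound on the gap and its sharpness, Section~\ref{sec:loss} turns to payoffs and depth, and Section~\ref{sec:rise} gives the four-item example.

\subsection*{Related Literature}

The closest work is \citet{ma}, from which we take the model, the standout rule, and the inequality $\kappa_t\le\kappa_t^\star$. Without rank effects, the model is search with recall from a normal population with unknown mean, which goes back to \citet{degroot}. Our upper bounds and our cheap-search formula cover that case for every finite horizon. \citet{rosenfield}, \citet{bikhchandani}, and \citet{lehrer} give monotonicity conditions under which myopic search with learning is exactly optimal. Rosenfield and Shapiro already note that the normal model can violate their condition, so the possibility that myopia fails is not new. \citet{baucells} derive an optimal index policy, and an algorithm to compute it, when both the mean and the variance are unknown. We are not aware of an earlier sharp bound on the size of the myopic error in this model, either in gaps or in payoffs.

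Our methods have two sources. Paying for inspections by capping each item at its reservation value is the argument of \citet{kww} for the problem of \citet{weitzman}. From the literature on Gittins indices we borrow the comparison of a learner with one who is told the mean after a single draw \citep{gutin}, and with one who explores for a fixed time and then commits. \citet{russo} uses this pair of comparisons to show that a patient agent's index is asymptotically an upper confidence bound, a connection first found by \citet{chang}. Our long-page limit is a search analogue of that result. The inequality for every $c$ needs a further argument, because revealing the mean gives away too much when the myopic gap is small.

\subsection*{Research Limitation}

We keep Ma's Gaussian specification with known variances and deterministic rank shifts. The examples that make our constants sharp combine cheap inspection with very long pages, and the one in Section~\ref{sec:rise} uses a weak ranker and a tight prior. They limit what can be proved about the model in general. They do not contradict Ma's computations for ten or twelve items, and we make no claim about the size of the error in real search logs.

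\section{Basic Setup}\label{sec:setup}

A page has $N$ items. The relevance at rank $i$ is
\[
x_i=\mu+\alpha_i+\eta_i,\qquad \mu\sim\N(m_0,v_0),\qquad \eta_i\sim\N(0,1),
\]
where $v_0>0$ and $\mu,\eta_1,\ldots,\eta_N$ are independent. Unit item noise is a choice of scale. We call the page \emph{monotone} if the known shifts satisfy $\alpha_1\ge\cdots\ge\alpha_N$. Ma's model is the special case of a \emph{ranked page} with reliability $\rho\in(0,1)$:
\[
\alpha_i=a q_i,\qquad a:=\sqrt{\rho/(1-\rho)},\qquad q_i:=\Phi^{-1}\bigl(1-i/(N+1)\bigr).
\]
Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Our upper bounds hold on all monotone pages, and our examples are ranked pages.

The user inspects in rank order, which is without loss on a ranked page \citep[Lemma~2]{ma}. Each inspection costs $c>0$. Stopping after $T$ inspections pays $M_T-cT$, where $M_t:=\max\{x_b,x_1,\ldots,x_t\}$ and $x_b$ is an outside option. The \emph{surplus} of a policy is $\E[M_T-cT]-x_b$. Its \emph{loss} is the optimal surplus minus its own.

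After $t$ inspections the posterior on $\mu$ is $\N(m_t,v_t)$, with $v_t^{-1}=v_0^{-1}+t$. Put
\[
s_t:=\sqrt{v_t},\qquad S_t:=\sqrt{1+v_t},\qquad \omega_{t+1}:=v_t/S_t^2 .
\]
The surprise $\xi_{t+1}:=x_{t+1}-m_t-\alpha_{t+1}\sim\N(0,S_t^2)$ is independent of the past, and $m_{t+1}=m_t+\omega_{t+1}\xi_{t+1}$. The \emph{lead} $L_t:=M_t-m_t$ therefore obeys
\begin{equation}\label{eq:lead}
L_{t+1}=\max\{L_t,\alpha_{t+1}+\xi_{t+1}\}-\omega_{t+1}\xi_{t+1}.
\end{equation}
We define these processes along the whole page, whether or not the user has stopped.

\subsection*{Optimal and Myopic Gaps}

Throughout, $Z$ is standard normal and $g(d):=\E(Z-d)^+=\phi(d)-d\Phi(-d)$. At lead $l$, the next item raises the best find by $G_t(l):=S_t\,g((l-\alpha_{t+1})/S_t)$ in expectation. Let $O_t(l)$ be the optimal expected gain over stopping, and let $\Delta_t(l)$ be that gain when one more inspection is compulsory. Then $O_N=0$ and
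\[
\Delta_t(l)=G_t(l)-c+\E[O_{t+1}(L_{t+1})\mid L_t=l],\qquad O_t=\Delta_t^+ .
\]

We use the following results of \citet[Propositions~4 and~5, their proofs, and Lemma~D.4]{ma}. Their proofs do not use the quantile form of the shifts. The function $\Delta_t$ is continuous and strictly decreasing, with a unique zero $r_t=\alpha_{t+1}+\kappa_t^\star$ that does not depend on $x_b$. The optimal user stops when $L_t\ge r_t$. Also $l+O_t(l)$ is nondecreasing, so
\begin{equation}\label{eq:linear}
O_t(l)\le(r_t-l)^+ .
\end{equation}
The myopic user stops when $G_t(L_t)\le c$, that is, when $L_t\ge\alpha_{t+1}+\kappa_t$, where
\[
\kappa_t:=S_tk_t,\qquad k_t:=g^{-1}(c/S_t).
\]
As a function of $S_t$, this gap has derivative $\phi(k_t)/\Phi(-k_t)$, so it decreases strictly in $t$ toward $\kappa_\infty:=g^{-1}(c)$. Finally, $\kappa_t\le\kappa_t^\star$, with equality at $t=N-1$.

Ma's interior-solution assumption says that $L_0<\alpha_1+\kappa_0$; we call such a problem \emph{interior}. For $c<1$ we write
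\[
K:=\sqrt{2\log(1/c)}.
\]
All proofs are in Appendix~\ref{app}.

\section{The Optimal Reservation Gap}\label{sec:gap}

The myopic gap is $k_t$ times the standard deviation of $\mu+\eta_{t+1}$. Our first result replaces that standard deviation by the sum of those of $\mu$ and $\eta_{t+1}$.

\begin{proposition}[Universal Upper Bound]\label{prop:upper}
Consider any monotone page, any $c,v_0>0$, and any $t\le N-1$.
\begin{enumerate}
\item[(a)] If $\kappa_t\le0$, then $\kappa_t^\star=\kappa_t$.
\item[(b)] If $\kappa_t>0$, then
\begin{equation}\label{eq:upper}
\kappa_t\le\kappa_t^\star<(1+s_t)k_t=\frac{1+\sqrt{v_t}}{\sqrt{1+v_t}}\,\kappa_t\le\sqrt2\,\kappa_t .
\end{equation}
\end{enumerate}
\end{proposition}

The factor is largest when the page mean is exactly as uncertain as the item noise. If $v_t$ is small, there is little to learn. If $v_t$ is large, the next item captures most of the upside of a good page, and the myopic user already counts it.

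\subsection*{Cheap Search}

To see when the bound is reached, define for $u\ge0$
\[
\Psi_t(u):=\max\bigl\{d_1+s_td_2:\ d_1,d_2\in[0,1],\ d_1^2+d_2^2\le1+u\bigr\}.
\]
This function is continuous, concave, and nondecreasing. It starts at $\Psi_t(0)=S_t$, and it equals $1+s_t$ exactly when $u\ge1$.

\begin{proposition}[Cheap-Search Threshold]\label{prop:cheap}
Fix $t$ and $v_0$, and let $u_n:=\log n/\log(1/c)$. As $c\downarrow0$, uniformly over monotone pages of all lengths $N>t$,
\begin{equation}\label{eq:cheap}
r_t=\max_{1\le n\le N-t}\bigl\{\alpha_{t+n}+K\Psi_t(u_n)\bigr\}+o(K).
\end{equation}
\end{proposition}

The formula describes a bet. The user hopes that the page mean is $d_2K$ standard deviations above her estimate, and that one of the next $n$ items has noise above $d_1K$. These events have probabilities of roughly $c^{d_2^2}$ and $\min\{1,nc^{d_1^2}\}$. Checking the page costs only a few inspections, so the bet pays if the product exceeds $c$. This gives the constraints $d_2\le1$ and $d_1^2+d_2^2\le1+u_n$. The remaining constraint, $d_1\le1$, says that the search must still be worth its cost after the page has proved good.

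On a ranked page, a larger $n$ relaxes the constraint but lowers $\alpha_{t+n}$. The balance between the two produces a critical page length.

\begin{corollary}[Critical Page Length and Sharpness]\label{cor:critical}
Fix $\rho$, $v_0$, and $t$. Consider ranked pages with $N>t$, where $c\downarrow0$ and $\log N/\log(1/c)\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\theta<\infty$, then
\[
\frac{\kappa_t^\star}{\kappa_t}\to\frac1{S_t}\max_{0\le u\le\theta}\Bigl\{\Psi_t(u)-a\bigl(\sqrt\theta-\sqrt{\theta-u}\bigr)\Bigr\}.
\]
This limit equals one if and only if $\theta\le\rho/\bigl((1-\rho)(1+v_t)\bigr)$.
\item[(b)] If $\theta=\infty$, then $\kappa_t^\star/\kappa_t\to(1+\sqrt{v_t})/\sqrt{1+v_t}$. In particular, the ratio tends to $\sqrt2$ when $t=0$ and $v_0=1$.
\end{enumerate}
\end{corollary}

Thus the factor in \eqref{eq:upper} is best possible for each epoch, each prior variance, and each reliability. Part (a) identifies the cases in which myopia is accurate to first order: short pages, reliable rankers, and tight beliefs all favor it.

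One might hope to close the difference by looking a little further ahead. The \emph{$n$-step rule} uses, at epoch $t$, the gap that would be optimal if the page ended at rank $\min\{t+n,N\}$.

\begin{corollary}[Limited Look-Ahead]\label{cor:look}
In the setting of Corollary~\ref{cor:critical}(b), suppose $\log n/\log(1/c)\to u<\infty$. Then the gap of the $n$-step rule, divided by $\kappa_t^\star$, tends to $\Psi_t(u)/(1+s_t)$. This limit equals one if and only if $u\ge1$.
\end{corollary}

For $t=0$, $v_0=1$, and $u\le1$, the limit is $\sqrt{(1+u)/2}$. Every fixed look-ahead therefore misses by the full factor $\sqrt2$.

\section{The Cost of Myopia}\label{sec:loss}

An error in the gap need not cost much, because the user may be nearly indifferent at the leads where the two rules disagree. We next measure the error in payoffs. Let
\[
\gamma:=2\max_{d>0}d\,g(d)\approx0.2025 .
\]

\begin{proposition}[Worst-Case Loss]\label{prop:loss}
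Let $c\downarrow0$.
\begin{enumerate}
\item[(a)] The myopic rule loses at most $(\gamma+o(1))/K$, uniformly over monotone pages, Gaussian priors, and outside options.
\item[(b)] For every fixed $\rho$ there are interior problems on ranked pages, with $v_0$, $x_b$, and $N$ depending on $c$, in which the optimal surplus is $(\gamma+o(1))/K$ and the myopic surplus is $o(1/K)$. In these problems the total variation distance between the optimal and myopic depth distributions tends to one.
\item[(c)] Fix both $\rho$ and $v_0$, and let $x_b=m_0+\alpha_1+\kappa_\infty$. This problem is interior. On ranked pages that are long enough given $c$, the myopic rule loses $\Omega(1/\log(1/c))$.
\end{enumerate}
\end{proposition}

The scale $1/K$ has a simple origin. When the page mean has a small posterior standard deviation $s$, the myopic user adds about $Ks^2/2$ to the gap $\kappa_\infty$ that she would use if she knew the mean. She thus abandons a page whose estimated quality is $d=Ks/2$ standard deviations below the break-even level. An optimal user can learn the true quality almost for free, which is worth $s\,g(d)=2d\,g(d)/K$. The worst prior maximizes this expression. Part (c) shows that a loss of inverse logarithmic order does not require tuning the prior, because every posterior eventually passes through this scale.

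The upper bound suggests a remedy. Define the \emph{patient rule} as the standout rule with gaps
\[
\bar\kappa_t:=\max\{\kappa_t,(1+s_t)k_t\}.
\]
It takes no more computation than the myopic rule.

\begin{proposition}[Patient Rule]\label{prop:patient}
As $c\downarrow0$, the patient rule loses $O(\sqrt c\,\log^{3/4}(1/c))$, uniformly over monotone pages, Gaussian priors, and outside options.
\end{proposition}

The two rules err in opposite directions, and when search is cheap the errors have different consequences. Stopping early can forfeit a valuable page, while stopping late spends inspections that nearly pay for themselves. This comparison concerns worst cases; the myopic rule may well be the better one on a short page.

\section{Patience Can Rise with Depth}\label{sec:rise}

The myopic gap decreases with depth, and so does the optimal gap in Ma's computations. The second property does not hold in general.

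\begin{proposition}[A Rising Gap]\label{prop:rise}
Consider a ranked page with $N=4$, $c=g(1)$, and $v_0=v$. Choose $\rho$ so that $\alpha_2-\alpha_3=0.95\,v$. For all sufficiently small $v>0$, we have $\kappa_1^\star>\kappa_0^\star$.
\end{proposition}

Since the gaps do not depend on $x_b$, the example can be made interior. It works because normal quantiles are further apart at the ends of a page than in the middle. Good news about the page cannot offset the large drop from rank~1 to rank~2, but it can offset the smaller drop from rank~2 to rank~3. For a user at the stopping margin, learning has value at the second inspection and none at the first.

\section{Summary}

In Gaussian ranked search, a positive myopic gap determines the optimal gap up to a factor of $\sqrt2$, and that factor is sharp. When inspection is cheap, the myopic gap is correct to first order up to a critical growth exponent of the page length, and incorrect above it. On very long pages myopia can forfeit almost all of the surplus and misstate the depth distribution entirely. The patient rule reduces the worst-case loss from an inverse power of $\log(1/c)$ to a power of $c$. We do not know whether its rate can be improved by another equally simple rule, or whether a comparable bound on the gap holds when the variances are unknown.

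\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas and Proofs}\label{app}

We use some standard normal facts. We have $g'(d)=-\Phi(-d)$ and $g''=\phi$. The function $g$ is log-concave, being the tail integral of a log-concave function. Hence $\lambda(d):=\Phi(-d)/g(d)=-(\log g)'(d)$ is nondecreasing. Moreover $\lambda(d)\sim d$ as $d\to\infty$, and
\begin{equation}\label{eq:tails}
d\le\frac{\phi(d)}{\Phi(-d)}\le d+1,\qquad g(d)\le\phi(d),\qquad \Phi(-d)\le e^{-d^2/2}\qquad(d\ge0).
\end{equation}
It follows that $\kappa_\infty\le K$, that $\kappa_\infty\sim K$ as $c\downarrow0$, and that $k_t\sim K$ when $v_t$ stays bounded. Integrating the derivative of the myopic gap in $S_t$ gives
\begin{equation}\label{eq:surcharge}
\kappa_t-\kappa_\infty\sim Kv_t/2\qquad\text{when }c\to0\text{ and }v_t\to0 .
\end{equation}

The derivative of $d\,g(d)$ is $g(d)(1-d\lambda(d))=\phi(d)-2d\Phi(-d)$. It has a single positive zero $k_\circ$, at which it changes from positive to negative, so $\gamma=2k_\circ g(k_\circ)$. Evaluating it at $0.611$ and at $0.6125$ gives
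\[
0.611<k_\circ<0.6125,\qquad 0.27<p_\circ:=\Phi(-k_\circ)<0.271 .
\]
At this point $g(k_\circ)=k_\circ p_\circ$, $\phi(k_\circ)=2g(k_\circ)$, and $\lambda(k_\circ)=1/k_\circ$.

\begin{auxlemma}[One-Step Test]\label{lem:test}
Let $t\le N-2$. If $l\ge\kappa_t$ and $(1-\omega_{t+1})l+\alpha_{t+1}-\alpha_{t+2}\ge\kappa_{t+1}^\star$, then $\kappa_t^\star\le l$.
\end{auxlemma}

\begin{proof}
Let $L_t=\alpha_{t+1}+l$. Since $\max\{l,\xi\}\ge(1-\omega_{t+1})l+\omega_{t+1}\xi$, equation \eqref{eq:lead} gives $L_{t+1}\ge\alpha_{t+1}+(1-\omega_{t+1})l\ge r_{t+1}$. Thus $O_{t+1}(L_{t+1})=0$ and $\Delta_t(L_t)=G_t(L_t)-c\le0$.
\end{proof}

\begin{auxlemma}[Capped Relevance]\label{lem:cap}
Let $\tilde x_i:=\mu+\alpha_i+\min\{\eta_i,\kappa_\infty\}$. On a monotone page, with expectations conditional on the state $m_t=0$, $M_t=l$,
\begin{align}
\Delta_t(l)+c&\le\E\bigl(\max\{x_{t+1},\tilde x_{t+2},\ldots,\tilde x_N\}-l\bigr)^+,\label{eq:cap1}\\
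O_t(l)&\le\E(\mu+\alpha_{t+1}+\kappa_\infty-l)^+=s_t\,g\bigl((l-\alpha_{t+1}-\kappa_\infty)/s_t\bigr).\label{eq:cap2}
\end{align}
\end{auxlemma}

\begin{proof}
We follow \citet{kww}. For any stopping time $T\ge t+1$,
\[
M_T\le\max\{l,x_{t+1},\tilde x_{t+2},\ldots,\tilde x_N\}+\sum_{i=t+2}^N\mathbf 1\{T\ge i\}(\eta_i-\kappa_\infty)^+ .
\]
The event $\{T\ge i\}$ is independent of $\eta_i$, and $g(\kappa_\infty)=c$. So the sum has expectation $c\,\E[T-t-1]$, which proves \eqref{eq:cap1}. For \eqref{eq:cap2}, allow $T\ge t$, cap item $t+1$ as well, and use $\tilde x_i\le\mu+\alpha_{t+1}+\kappa_\infty$ for $i>t$.
\end{proof}

The next lemma shows that \eqref{eq:cap2} is nearly an equality on long pages.

\begin{auxlemma}[Long Pages]\label{lem:long}
There are absolute constants $C,c_0>0$ with the following property. Given $c<c_0$, $\rho$, $v_0$, $t$, and $l\in\R$, every sufficiently long ranked page satisfies
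\[
O_t(\alpha_1+l)\ge s_t\,g\bigl((l-\kappa_\infty)/s_t\bigr)-Cc^{1/3}.
\]
\end{auxlemma}

\begin{proof}
Set $m_t=0$. First consider an unlimited supply of draws $\mu+\eta_i$, $i>t$, with fallback $l$. Take $j:=\lceil c^{-2/3}\rceil$ draws and let $\hat m$ be the posterior mean. If $\hat m+\kappa_\infty\le l$, stop. Otherwise continue until a new draw exceeds $\hat m+\kappa_\infty$, and take it.

The error $\varepsilon:=\hat m-\mu$ is independent of $\hat m$ and is centered normal with variance at most $1/j\le c^{2/3}$. Given $(\hat m,\mu)$, the second phase has geometric length, and its expected net payoff is
\[
\hat m+\kappa_\infty+\frac{g(\kappa_\infty+\varepsilon)-c}{\Phi(-\kappa_\infty-\varepsilon)} .
\]
The fraction is nonnegative if $\varepsilon\le0$. If $\varepsilon>0$, convexity of $g$ and \eqref{eq:tails} bound it below by
\[
-\varepsilon\,\frac{\Phi(-\kappa_\infty)}{\Phi(-\kappa_\infty-\varepsilon)}\ge-\varepsilon\exp\bigl((\kappa_\infty+1)\varepsilon+\varepsilon^2/2\bigr).
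\]
So its negative part has expectation $O(c^{1/3})$. The same tail estimate shows that the expected number of draws is finite. Since $jc$ and $\E|\varepsilon|$ are also $O(c^{1/3})$, the policy gains at least $\E(\mu+\kappa_\infty-l)^+-O(c^{1/3})$ over $l$.

By monotone convergence of the running maximum, truncating the policy after a large enough number $n$ of draws reduces its expected payoff by at most $c$. As $N\to\infty$, we have $q_{t+n}\to\infty$, and \eqref{eq:tails} gives
\[
\log(t+n)=\int_{q_{t+n}}^{q_1}\frac{\phi(z)}{\Phi(-z)}\,dz\ge q_{t+n}(q_1-q_{t+n}).
\]
Hence $\alpha_1-\alpha_{t+n}\le c$ for large $N$. Apply the truncated policy to the values $x_i-\alpha_i$ on the ranked page, with fallback $\alpha_1+l$. Its gain falls by at most another $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

We use backward induction. At $t=N-1$ both claims follow from $\kappa_t^\star=\kappa_t$. Fix $t\le N-2$ and assume them at $t+1$. Subtracting a constant from all shifts and leads leaves the gaps unchanged, so take $\alpha_{t+1}=0$ and $m_t=0$. Write $s,S,k$ for $s_t,S_t,k_t$. Step~1 treats $k\le0$. For $k>0$, put $l:=(1+s)k$; it suffices to prove
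\begin{equation}\label{eq:goal}
\Delta_t(l)+c<Sg(k),
\end{equation}
because $Sg(k)=c$. Step~2 proves \eqref{eq:goal} for $k\le k_\circ$, and Steps~3--5 prove it for $k\ge k_\circ$.

\paragraph{Step 1: Nonpositive gaps.}
If $\kappa_t\le0$, then $\kappa_{t+1}^\star=\kappa_{t+1}<\kappa_t\le(1-\omega_{t+1})\kappa_t$. Lemma~\ref{lem:test} gives $\kappa_t^\star=\kappa_t$.

\paragraph{Step 2: Small positive gaps.}
Suppose $0<k\le k_\circ$. Put $u:=s/S$ and $w:=1/S$. Then $u^2+w^2=1$, $\omega_{t+1}=u^2$, $s_{t+1}=u$, and $S_{t+1}=\sqrt{1+u^2}$. Define $A,B,D$ by
\[
A:=u+w,\qquad D:=(1+u)\sqrt{1+u^2},\qquad u^2B+w^2D=A .
\]
Thus $l=SAk$, $1<A\le\sqrt2$, and $B\le A\le D$.

We claim that $r_{t+1}\le wDk$. If $k_{t+1}\le0$, then $r_{t+1}\le0$ by induction. Otherwise $0<k_{t+1}<k\le k_\circ$, so $k_{t+1}g(k_{t+1})\le kg(k)$. Since $g(k_{t+1})=c/S_{t+1}$ and $g(k)=cw$, this says $k_{t+1}\le wS_{t+1}k$. By induction, $r_{t+1}\le(1+u)k_{t+1}\le wDk$, as claimed.

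Write $\xi_{t+1}=SZ$. By \eqref{eq:lead}, \eqref{eq:linear}, and the claim,
\begin{align*}
\frac{\Delta_t(l)+c}{S}
&\le\E\bigl(\max\{Z,\ u^2Z+w^2Dk\}-Ak\bigr)^+\\
&=\E\bigl(u^2(Z-Bk)+w^2(Z-Dk)^+\bigr)^+=u^2g(Bk)+w^2g(Dk),
\end{align*}
where the last equality uses $B\le D$. Expanding around $Ak$ and using $g''\le\phi(0)<0.4$,
\begin{equation}\label{eq:taylor}
u^2g(Bk)+w^2g(Dk)\le g(Ak)+0.2\,k^2\,\frac{w^2}{u^2}(D-A)^2 .
\end{equation}
To bound the last term, note that
\[
D-A=u^2\Bigl(\frac{1+u}{1+\sqrt{1+u^2}}+\frac1{1+w}\Bigr)\le u^2\Bigl(1+\frac1{1+w}\Bigr).
\]
Let $\zeta:=(1+\sqrt2)/2$. We have $\sqrt{uw}\le1/\sqrt2$, $\sqrt{uw}/(1+w)\le1/2$, and $uw=(A^2-1)/2\le\zeta(A-1)$. Hence
\[
\frac{w^2}{u^2}(D-A)^2\le uw\Bigl(\sqrt{uw}+\frac{\sqrt{uw}}{1+w}\Bigr)^2\le\zeta^3(A-1)<1.76\,(A-1).
\]
As $k<0.6125$, the last term of \eqref{eq:taylor} is below $0.216\,k(A-1)$. On the other hand, $\Phi(-z)$ is convex for $z\ge0$, and the midpoint of $[k,Ak]$ is at most $\zeta k<0.74$. So
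\[
g(k)-g(Ak)=\int_k^{Ak}\Phi(-z)\,dz\ge\Phi(-0.74)\,k(A-1)>0.22\,k(A-1).
\]
The right side of \eqref{eq:taylor} is therefore below $g(k)$, which proves \eqref{eq:goal}.

\paragraph{Step 3: A reduction for large gaps.}
Suppose $k\ge k_\circ$. Let $\eta$ be standard normal and independent of $Z$, and put
\[
Y:=\max\{\eta,\kappa_\infty\}-k,\qquad F(y):=\E\bigl(s(Z-k)+y\bigr)^+=s\,g(k-y/s).
\]
By \eqref{eq:cap1}, $\Delta_t(l)+c\le\E F(Y)$. Since $\kappa_\infty<k$, we have $Y^+=(\eta-k)^+$, and conditioning on $Z$ gives $\E F(Y^+)=s\,g(k)+\E\,g(k+s(k-Z)^+)$. Also $F(Y)=F(Y^+)-F(0)+F(\min\{Y,0\})$. Therefore $\E F(Y)=g(k)(s+Q-J)$, where
\[
Q:=\frac{\E\,g(k+s(k-Z)^+)}{g(k)},\qquad J:=\frac{\E[F(0)-F(\min\{Y,0\})]}{g(k)} .
\]
It remains to show that
\begin{equation}\label{eq:QJ}
Q-J<S-s .
\end{equation}

\paragraph{Step 4: Bounds on $Q$ and $J$ that do not involve $k$.}
By log-concavity, $g(k+h)/g(k)$ is nonincreasing in both $k$ and $h\ge0$. So $Q$ is largest at $k=k_\circ$. There,
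\[
\E(k_\circ-Z)^+=k_\circ(1+p_\circ),\qquad \E\bigl[((Z-k_\circ)^+)^2\bigr]=p_\circ(1-k_\circ^2),
\]
and consequently $\E[((k_\circ-Z)^+)^2]=1+k_\circ^2-p_\circ(1-k_\circ^2)<1.21$. On $[k_\circ,\infty)$ we have $g''\le\phi(k_\circ)=2g(k_\circ)$, so $g(k_\circ+h)/g(k_\circ)\le1-h/k_\circ+h^2$ for $h\ge0$. Thus
\begin{equation}\label{eq:Q1}
Q\le1-1.27s+1.21s^2 .
\end{equation}
Bounding the density of $Z$ by $\phi(0)$ on $\{Z<k_\circ\}$ gives a second estimate:
\begin{equation}\label{eq:Q2}
Q\le p_\circ+\frac{\phi(0)}{s\,g(k_\circ)}\int_{k_\circ}^\infty g(z)\,dz
=p_\circ+\frac{\phi(0)(1-k_\circ^2)}{2k_\circ s}\le0.271+\frac{0.205}{s}.
\end{equation}

Turning to $J$, we have $\log S=\log g(\kappa_\infty)-\log g(k)\le\lambda(k)(k-\kappa_\infty)$. Take any $h\in[0,\log S]$. Then $Y\le-h/\lambda(k)$ whenever $\eta\le k-h/\lambda(k)$. This event has probability at least $\Phi(k_\circ(1-h))$, because $1/\lambda(k)\le k_\circ\le k$. By log-concavity,
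\[
F(0)-F(-h/\lambda(k))\ge s\,g(k)(1-e^{-h/s}).
\]
Hence
\begin{equation}\label{eq:J}
J\ge\Phi\bigl(k_\circ(1-h)\bigr)\,s\,(1-e^{-h/s})\qquad(0\le h\le\log S).
\end{equation}
For fixed $h$ the right side is nondecreasing in $s$. Its first factor is at least $1/2$ when $h\le1$, and at least $\Phi(0.54)>0.7$ when $h\le\frac12\log\frac54$.

\paragraph{Step 5: Verification of \eqref{eq:QJ}.}
\emph{The range $s\le1/2$.} Take $h=\log S$ in \eqref{eq:J}. Bernoulli's inequality gives $S^{1/s}\ge1+s/2$, so $J\ge0.7s^2/(2+s)\ge0.28s^2$. By \eqref{eq:Q1} and $s\ge2s^2$, we have $Q\le1-s+0.67s^2$. Thus $Q-J\le1-s+0.39s^2$. This is below $S-s$, since $S-1=s^2/(1+S)>0.47s^2$.

\emph{The range $1/2\le s\le2$.} On $[1/2,1]$, take $h=\frac12\log\frac54$ to get $J\ge0.07$. On $[1,2]$, take $h=\frac12\log2$ to get $J\ge(1-2^{-1/2})/2>0.14$. By \eqref{eq:Q2}, $Q-J\le f(s):=b+0.205/s$, with $b=0.201$ on the first interval and $b=0.131$ on the second. The inequality $f(s)<S-s$ is equivalent to $f(s)^2+2sf(s)<1$. The left side is convex in $s$ on each interval, so we need only check the endpoints. Its values are below $0.985$ and $0.977$ on the first interval, and below $0.785$ and $0.989$ on the second.

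\emph{The range $s\ge2$.} Take $h=\frac12\log5<1$ to get $J\ge1-5^{-1/4}>0.33$. Then $Q-J<0.205/s<1/(2s+1)<1/(S+s)=S-s$.

This completes the induction. The last inequality in \eqref{eq:upper} is $(1+s)^2\le2(1+s^2)$. $\hfill\qed$

\subsection{Proof of Proposition~\ref{prop:cheap}}

Relabel so that $t=0$ and $m_0=0$, and drop the subscript on $s$, $S$, and $\Psi$. Write $\mu=sZ$, and let $\hat r$ be the maximum in \eqref{eq:cheap}. No constant below depends on $N$ or on the shifts.

\paragraph{Step 1: Upper bound.}
Fix $\beta>1$ and put $l:=\hat r+(\beta-1)(1+s)K$. Then $l\ge\alpha_n+\beta K\Psi(u_n)$ for every $n\le N$. The case $n=1$ gives $\E(x_1-l)^+\le S\,g(\beta K)\le Sc^{\beta^2}$. Define
\[
\mathcal B:=\{Z>\beta K\}\cup\bigcup_{n\le N}\bigl\{Z^2+\eta_n^2>\beta^2K^2(1+u_n)\bigr\}.
\]
Since $\Pr(Z^2+\eta_n^2>y)=e^{-y/2}$,
\[
\Pr(\mathcal B)\le c^{\beta^2}+\sum_{n\ge1}(c/n)^{\beta^2}=O(c^{\beta^2}).
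\]
Recall that $\kappa_\infty\le K$. Outside $\mathcal B$, the pair $(\min\{\eta_n,\kappa_\infty\}^+,Z^+)/(\beta K)$ is feasible in the definition of $\Psi(u_n)$, so $\tilde x_n\le l$ for all $n$. On $\mathcal B$ we still have $\tilde x_n-l\le sZ$, because $\Psi\ge1$. Now \eqref{eq:cap1} yields
\[
\Delta_0(l)+c\le Sc^{\beta^2}+s\,\E[Z^+\mathbf 1_{\mathcal B}]\le Sc^{\beta^2}+s\beta K\Pr(\mathcal B)+s\,g(\beta K)=o(c).
\]
Hence $r_0<l$ for small $c$. As $\beta>1$ is arbitrary, $r_0\le\hat r+o(K)$.

\paragraph{Step 2: Lower bound.}
Now fix $\beta\in(0,1)$. Choose $j\ge1$, independent of $c$, such that the standard deviation $\tilde s:=\sqrt{v_0-v_j}$ of $m_j$ is at least $\beta s$. Let $n$ attain the maximum defining $\hat r$. If $n<2j$, then $u_n=o(1)$, and $r_0\ge\alpha_1+\kappa_0=\alpha_1+SK+o(K)\ge\hat r-o(K)$.

Suppose $n\ge2j$, and let $(d_1,d_2)$ attain $\Psi(u_n)$. Put
\[
\pi_i:=\Phi(-\beta Kd_i),\qquad n':=\min\{n-j,\lfloor1/\pi_1\rfloor\},\qquad l:=\alpha_n+\beta K(d_1+\tilde sd_2)-1 .
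\]
Then $n'\ge\frac12\min\{n,1/\pi_1\}$. By \eqref{eq:tails}, $\pi_i\ge c^{\beta^2d_i^2}/(6K)$ when $K\ge1$. In particular, $\pi_1\ge8c$ for small $c$.

Starting from lead $l$, inspect $j$ items. If $m_j\ge\tilde s\beta Kd_2$, which has probability $\pi_2$, inspect $n'$ more. Then stop. Given the first $j$ items, $\mu\ge m_j$ with probability $1/2$. Independently, one of the next $n'$ noises exceeds $\beta Kd_1$ with probability $1-(1-\pi_1)^{n'}\ge n'\pi_1/2$. If all three events occur, an inspected item exceeds $l+1$, because its rank is at most $n$. Therefore
\[
\Delta_0(l)\ge-jc+\pi_2n'(\pi_1/4-c)\ge-jc+\tfrac1{16}\min\{n\pi_1\pi_2,\pi_2\}.
\]
The constraints on $(d_1,d_2)$ give $\pi_2\ge c^{\beta^2}/(6K)$ and $n\pi_1\pi_2\ge n(c/n)^{\beta^2}/(6K)^2\ge c^{\beta^2}/(6K)^2$. So $\Delta_0(l)>0$ for small $c$, and
\[
r_0>l\ge\alpha_n+\beta^2K\Psi(u_n)-1\ge\hat r-(1-\beta^2)(1+s)K-1 .
\]
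As $\beta<1$ is arbitrary, the proof is complete. $\hfill\qed$

\subsection{Proof of Corollaries~\ref{cor:critical} and~\ref{cor:look}}

Recall that $\kappa_t\sim S_tK$. If $\theta=0$, all $u_n$ tend to zero uniformly, and \eqref{eq:cheap} gives $\kappa_t^\star\sim S_tK$.

Suppose $\theta>0$, and put $\theta_c:=\log N/\log(1/c)$. In \eqref{eq:cheap} we may restrict to $t+n\le N/2$. Indeed, lowering a larger $n$ to $\lfloor N/2\rfloor-t$ raises the shift and changes $u_n$ by $o(1)$, and $\Psi_t$ is uniformly continuous. By \eqref{eq:tails}, $q_i=\sqrt{2\log(N/i)}+O(1)$ uniformly for $i\le N/2$. On the restricted range, therefore,
\begin{equation}\label{eq:drop}
\alpha_{t+1}-\alpha_{t+n}=aK\bigl(\sqrt{\theta_c}-\sqrt{\theta_c-u_n}\bigr)+O(1).
\end{equation}
If $\theta<\infty$, the points $u_n$ become dense in $[0,\theta]$, which gives the limit in part (a).

By Cauchy--Schwarz, $\Psi_t(u)\le S_t\sqrt{1+u}\le S_t(1+u/2)$. The first inequality is an equality for small $u$, since $\sqrt{1+u}\,(1,s_t)/S_t$ then lies in the unit square. Also $\sqrt\theta-\sqrt{\theta-u}\ge u/(2\sqrt\theta)$. If $a/\sqrt\theta\ge S_t$, the maximum in part (a) is thus attained at $u=0$. Otherwise the maximand has derivative $(S_t-a/\sqrt\theta)/2>0$ at zero. The limit is therefore one exactly when $\theta\le a^2/S_t^2$.

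If $\theta=\infty$, then \eqref{eq:drop} is $o(K)$ whenever $u_n$ is bounded. Taking $n=\lceil1/c\rceil$ and using $\Psi_t\le1+s_t$ proves part (b). Finally, a truncated page is monotone, so Proposition~\ref{prop:cheap} applies to it. Its shifts after rank $t$ differ by $o(K)$, so the $n$-step gap is $(\Psi_t(u)+o(1))K$. This proves Corollary~\ref{cor:look}. $\hfill\qed$

\subsection{Proof of Proposition~\ref{prop:loss}}

Take $m_0=0$. Let $T^\star$ and $T$ be the optimal and myopic depths.

\paragraph{Step 1: The uniform upper bound.}
Since $\kappa_t\le\kappa_t^\star$, we have $T\le T^\star$ on every path. The two users act alike until $T$, so the loss is $\E\,O_T(L_T)$. If $T=N$ the integrand is zero. If $T=t<N$, then $L_t\ge\alpha_{t+1}+\kappa_t$. Drop the subscript $t$, and put $w:=(S-1)/s\in(0,1)$, so that $s=2w/(1-w^2)$. By \eqref{eq:cap2} and $\kappa_\infty\le k$,
\[
O_t(L_t)\le s\,g\bigl((Sk-\kappa_\infty)/s\bigr)\le s\,g(kw).
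\]
Here $k\ge\kappa_\infty\sim K$. We distinguish three cases.
\begin{itemize}
\item If $w\le k^{-1/2}$, then $s\,g(kw)=2kw\,g(kw)/(k(1-w^2))\le\gamma/(k-1)$.
\item If $w>k^{-1/2}$ and $s\le k^2$, then $s\,g(kw)\le k^2g(\sqrt k)=o(1/k)$.
\item If $s>k^2$, then $k(1-w)\le k/s<1/k$. So $s\,g(kw)\le s\,g(k)e^{\lambda(k)/k}=O(c)$.
\end{itemize}
Each bound is at most $(\gamma+o(1))/K$, uniformly in $s$. This proves (a).

\paragraph{Step 2: The extremal problem.}
Choose $s_0:=2k_\circ/K$ and $x_b:=\alpha_1+b$, where $b:=\kappa_0-c$. The problem is interior. By \eqref{eq:surcharge}, $(b-\kappa_\infty)/s_0\to k_\circ$. Take $N>K$ so large that Lemma~\ref{lem:long} applies with $l=b+K^{-3/2}$ for all $t\le K$. For each fixed $t$ we have $s_t\sim s_0$, and hence
\begin{equation}\label{eq:positive}
O_t(\alpha_1+b+K^{-3/2})\ge(1-o(1))\,s_0\,g(k_\circ)=(\gamma-o(1))/K .
\end{equation}
Since $O_0$ is nonincreasing, \eqref{eq:positive} and \eqref{eq:cap2} show that the optimal surplus $O_0(\alpha_1+b)$ is $(\gamma+o(1))/K$.

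\paragraph{Step 3: The two depths.}
Fix $n$. The increments of $m_t$ are independent centered normals with variances $v_{t-1}-v_t\sim v_0^2$. So $(m_1,\ldots,m_n)/v_0$ converges in law to the first $n$ steps of a standard Gaussian random walk. In particular, $|m_t|\le K^{-3/2}$ for all $t\le n$ with probability tending to one. Also $\Pr(M_n=x_b)\to1$, because $b\sim K$. On these two events, \eqref{eq:positive} gives $O_t(L_t)>0$ for all $t\le n$. Thus $\Pr(T^\star>n)\to1$.

If the myopic user continues at epoch $t$, then
\[
\alpha_1+b-m_t\le L_t<\alpha_{t+1}+\kappa_t\le\alpha_1+\kappa_0,
\]
which forces $m_t>-c$. As $c/v_0\to0$, we get $\limsup\Pr(T>n)\le p_n$, where $p_n$ is the probability that the Gaussian random walk stays nonnegative for $n$ steps. A symmetric nondegenerate random walk eventually becomes negative, so $p_n\to0$. Hence the total variation distance tends to one.

\paragraph{Step 4: The myopic surplus.}
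The myopic surplus is at most
\[
\E[M_n-x_b]+\E\bigl[\mathbf 1\{T>n\}O_n(L_n)\bigr].
\]
The first term is at most $nG_0(L_0)\le2nc$, because $G_0$ is $1$-Lipschitz. For small $c$ we have $M_n\ge\alpha_1+b\ge\alpha_1+\kappa_\infty$, so \eqref{eq:cap2} gives $O_n(L_n)\le\E[\mu^+\mid x_1,\ldots,x_n]$. By Cauchy--Schwarz, the second term is at most $s_0\sqrt{\Pr(T>n)}$. Thus $K$ times the myopic surplus has limit superior at most $2k_\circ\sqrt{p_n}$, for every $n$. The myopic surplus is nonnegative, since each inspection she makes has positive expected net gain. It is therefore $o(1/K)$, which completes (b).

\paragraph{Step 5: A fixed prior.}
The problem in (c) is interior because $\kappa_\infty<\kappa_0$. Put $t:=\lceil K^2\rceil$. Then $s_t\sim1/K$, and $\kappa_t-\kappa_\infty\sim1/(2K)$ by \eqref{eq:surcharge}. Let $\mathcal E$ be the event that $M_t=x_b$ and $-2/K\le m_t\le-1/K$. We have $m_t\sim\N(0,v_0-v_t)$ and $\Pr(M_t>x_b)\le t\,\Phi(-\kappa_\infty/S_0)=o(1/K)$. So $\Pr(\mathcal E)\sim1/(K\sqrt{2\pi v_0})$.

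On $\mathcal E$, the quantity $L_t-\alpha_1-\kappa_\infty$ lies in $[1/K,2/K]$. The lower endpoint gives $T\le t$ for small $c$. The upper endpoint and Lemma~\ref{lem:long} give $O_t(L_t)\ge(g(2)-o(1))/K$ on a long enough page. Modify the myopic policy as follows: if $T\le t$, continue to epoch $t$ and act optimally from there. This raises the expected payoff by at least
\[
\E[\mathbf 1_{\mathcal E}O_t(L_t)]-tc\ge\frac{g(2)-o(1)}{K^2\sqrt{2\pi v_0}},
\]
which proves (c). $\hfill\qed$

\subsection{Proof of Proposition~\ref{prop:patient}}

Let $c$ be small enough that $\kappa_\infty\ge1$, and let $\bar T$ be the patient depth. By Proposition~\ref{prop:upper}, $\bar T\ge T^\star$. The surplus of any stopping time $T$ equals $\E\sum_{t<T}(G_t(L_t)-c)$. So the loss is
\[
\E\sum_{T^\star\le t<\bar T}\bigl(c-G_t(L_t)\bigr).
\]
Put $t_0:=\lceil K^4\rceil$ and $p:=\Phi(-\kappa_\infty)=c\lambda(\kappa_\infty)\sim cK$. The epochs before $t_0$ contribute at most $ct_0$.

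For $t\ge t_0$ we have $s_t\le t^{-1/2}\le K^{-2}$ and $0\le k_t-\kappa_\infty\le(\log S_t)/\lambda(\kappa_\infty)=O(1/K)$. If $t<\bar T$, then $L_t<\alpha_{t+1}+\bar\kappa_t$. Since $G_t$ is convex and decreasing,
\[
c-G_t(L_t)\le\Phi(-k_t)(\bar\kappa_t-\kappa_t)\le p\,s_tk_t=O(pK/\sqrt t).
\]
For $t\le N-2$, equation \eqref{eq:lead} gives $L_{t+1}\ge\alpha_{t+2}+\xi_{t+1}/S_t^2$. Whatever the history, a user who continues at $t\ge t_0$ therefore stops at $t+1$ with probability at least
\[
\Phi(-S_t\bar\kappa_{t+1})=\Phi\bigl(-\kappa_\infty-O(1/K)\bigr)\ge p/C,
\]
where $C\ge1$ is an absolute constant, by \eqref{eq:tails}. At the end of the page she stops for sure. Hence $\Pr(\bar T>t_0+i)\le(1-p/C)^i$, and the loss is at most
\[
ct_0+O(pK)\sum_{i\ge0}\frac{(1-p/C)^i}{\sqrt{i+1}}=O\bigl(cK^4+K\sqrt p\bigr)=O\bigl(\sqrt c\,K^{3/2}\bigr).
\]
This is the stated bound. $\hfill\qed$

\subsection{Proof of Proposition~\ref{prop:rise}}

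For $N=4$ we have $q_1=-q_4=0.8416\ldots$ and $q_2=-q_3=0.2533\ldots$, so $(q_1-q_2)/(q_2-q_3)>1.16$. Hence $\alpha_1-\alpha_2=\alpha_3-\alpha_4>1.1v$. As $v\downarrow0$, at each of the relevant epochs,
\[
\kappa_t=1+O(v),\qquad\kappa_t-\kappa_{t+1}=O(v^2),\qquad\omega_{t+1}=v+O(v^2).
\]

\paragraph{Step 1: The first gap is myopic.}
Start from $\kappa_3^\star=\kappa_3$ and apply Lemma~\ref{lem:test} three times, with $v$ small. At $t=2$ and $l=\kappa_2$, its hypothesis holds because $-1+1.1>0$. So $\kappa_2^\star=\kappa_2$. At $t=1$ and $l=\kappa_1+0.06v$, it holds because $0.06-1+0.95>0$. So $\kappa_1^\star\le\kappa_1+0.06v$. At $t=0$ and $l=\kappa_0$, it holds because $-1+1.1>0.06$. So $\kappa_0^\star=\kappa_0$.

\paragraph{Step 2: The second gap is larger.}
Let $L_1=\alpha_2+\kappa_1+\varepsilon v$ with $0<\varepsilon\le0.01$. Then $G_1(L_1)-c\ge-\varepsilon v$. The event $\xi_2\in[0.98,0.99]$ has probability at least some $\delta>0$ for all small $v$. On it, \eqref{eq:lead} gives
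\[
L_2=L_1-\omega_2\xi_2\le\alpha_3+\kappa_2+(0.95+0.01-0.98)v+O(v^2)\le\alpha_3+\kappa_2-0.01v .
\]
By convexity of $G_2$ and $\Phi(-k_2)\to\Phi(-1)>0.1$, on this event $O_2(L_2)\ge G_2(L_2)-c\ge0.001v$. Thus $\Delta_1(L_1)\ge(0.001\delta-\varepsilon)v$, which is positive for a fixed small $\varepsilon$. It follows that
\[
\kappa_1^\star>\kappa_1+\varepsilon v=\kappa_0+\varepsilon v-O(v^2)>\kappa_0^\star
\]
for all sufficiently small $v$. $\hfill\qed$

\end{document}
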